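# THE ALMOST CYCLIC METHOD FOR INVERSE STRONGLY-MONOTONE MAPPINGS: LAST-ITERATE RATES AND A STABILITY CRITERION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a consistent finite family of variational inequalities with inverse strongly-monotone mappings in a Hilbert space, and the projection method which treats each inequality at least once in any $l$ consecutive steps. Most iterates of this method are known to be approximate solutions. We ask whether all late iterates are. Suppose that the mappings are gradients, which covers projections onto convex sets. Then the residual of the $n$th exact iterate is at most $5Rn^{-c/l}$, where $R$ is the initial distance to the solution set and $c>0$ depends only on the normalized range of step sizes. With errors at most $\delta\le R$, an orbit staying within distance $R$ of the solution set eventually has residual at most $9R(\delta/R)^{c/(2l)}$. The order $1/l$ of both exponents is optimal, already for about $l/2$ linear subspaces. Without the gradient assumption, and with a variable step size, uniform convergence and stability fail for two linear mappings. For the class of affine mappings whose linear parts have numerical range in $\{\operatorname{Re}w\ge h(|\operatorname{Im}w|)\}$, with $h$ convex and a variable step size, they hold if and only if $\int_0^1h(\theta)\theta^{-2}d\theta=\infty$.

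**Keywords.** Almost cyclic control, computational error, Hilbert space, last iterate, variational inequality.

## 1. Introduction

Takahashi and Toyoda [16] proved weak convergence of a projection method which solves a fixed point problem together with a variational inequality for an inverse strongly-monotone mapping. Zaslavski [17] studied a version for finite families, in which the problems are treated one at a time, each at least once in any $l$ consecutive steps. He showed that only $O(\epsilon^{-2})$ exact iterates fail to be $\epsilon$-approximate common solutions, and that such a solution is still reached under errors of order $\epsilon^2$.

Section 2 of [17] sets a further aim: to identify the set which attracts all inexact orbits. The theorems of [17] leave this open. They do not say how late an exceptional iterate can occur, or whether an inexact orbit remains among the approximate solutions once it has reached them.

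For a fixed cyclic order one iterates a single operator, and polynomial rates are known for projections [6, 9]. For subspaces, the distances to the sets decay at least as fast as $n^{-1/2}$ [13]. For almost cyclic orders convergence is classical [3, 14], but the rates known to us require an error bound or another regularity property of the family [3, 5]. Last-iterate rates are also known for gradient steps in independent random order [1], and for arbitrary reshuffling with step sizes which shrink as the number of functions grows [11].

We prove three results, none of which assumes an error bound.

1. If the mappings are gradients, the residual of exact iterates decays uniformly as $n^{-c/l}$. Bounded orbits with errors at most $\delta$ are attracted by the points with residual $O(\delta^{c/(2l)})$ (Theorems 4.1 and 5.1).
2. For $l\ge200$ neither exponent can exceed $200/l$, even for orthogonal projections (Theorem 6.1). Thus the exponent $1/2$ of the cyclic method is lost when the order may change.
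3. If the step size may vary, two linear inverse strongly-monotone mappings applied alternately need have no uniform rate. Errors which tend to zero can make the residual exceed a fixed constant infinitely often. For affine mappings, an integral test on the region containing the numerical ranges decides when this can happen (Theorem 7.1).

Consequently, for gradients, small $\epsilon$ and large $l$, the worst-case time after which *every* iterate is an $\epsilon$-approximate solution is $\epsilon^{-\Theta(l)}$, and the admissible error is $\epsilon^{\Theta(l)}$. The corresponding quantities for *some* iterate in [17] are $\epsilon^{-2}$ and $\epsilon^2$. Our lower bound uses about $l/2$ sets. We do not determine the exponent for much smaller families, and the numerical constants are not optimized.

The upper bounds compare the orbit with its own earlier points, a device from stochastic optimization [15], also used in [1]. This gives a reverse Hölder inequality, which improves itself in the spirit of Gehring's lemma [7]. The lower bound for subspaces uses Pancharatnam's observation [12] that a closed loop of projections produces a rotation. Transporting a vector along an orthonormal sequence with small losses is an idea familiar from [10]. Numerical range conditions for powers of a single operator appear in [2].

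## 2. Preliminaries

Let $H$ be a real Hilbert space. We write $B(z,R)$ for a closed ball, $d(x,K)$ for the distance to a set, and $P_K$ for the metric projection onto a nonempty closed convex set. Fix numbers $0<a\le b<2\alpha$ and put
$$\gamma=a(2\alpha-b)\alpha^{-2}\in(0,1].$$

A *family* consists of finitely many pairs $(F_i,K_i)$, where $K_i\subset H$ is nonempty, closed and convex, and $F_i:H\to H$ is $\alpha$-inverse strongly monotone:
$$\langle F_i(x)-F_i(y),x-y\rangle\ge\alpha\|F_i(x)-F_i(y)\|^2,\qquad x,y\in H. \tag{2.1}$$
We always assume that the set of common solutions
$$S=\bigcap_i\{z\in K_i:\ \langle F_i(z),u-z\rangle\ge0\text{ for all }u\in K_i\}$$
is nonempty. For $\lambda\in[a,b]$ put $T_{i,\lambda}=P_{K_i}(I-\lambda F_i)$. This mapping is nonexpansive, and its fixed points are the solutions of the $i$th inequality [16]. In particular, $S$ is closed and convex.

The mapping $F_i$ is *potential* if $F_i=\nabla f_i$ for a convex function $f_i$. The choice $F_i=0$ gives $T_{i,\lambda}=P_{K_i}$. Relaxed projections, proximal mappings and projected gradient steps also arise from potential mappings.

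Let $l$ be a natural number. An *$l$-control* is a sequence $\{(i_t,\lambda_t)\}_{t\ge0}$ with $\lambda_t\in[a,b]$ in which every index occurs among any $l$ consecutive terms. A sequence $\{x_t\}_{t\ge0}$ is a *$\delta$-orbit* if, for some $l$-control,
$$\|x_{t+1}-T_{i_t,\lambda_t}(x_t)\|\le\delta,\qquad t\ge0 .$$
For $\delta=0$ it is an *exact orbit*.

The *residual* of a point is
$$r(x)=\max_i\min_{\lambda\in[a,b]}\|x-T_{i,\lambda}(x)\| .$$
For projections, $r(x)=\max_id(x,K_i)$. If $r(x)\le\epsilon$, then $d(x,K_i)\le\epsilon$ and, by the characterization of the projection,
$$\langle F_i(x),u-x\rangle\ge-a^{-1}\epsilon\|u-x\|-\epsilon\|F_i(x)\|,\qquad u\in K_i .$$
So $x$ is an approximate solution in the sense of [17]. Nonexpansiveness gives
$$|r(x)-r(y)|\le2\|x-y\|,\qquad r(x)\le2d(x,S). \tag{2.2}$$

## 3. Auxiliary Results

**Lemma 3.1.** *Let $W>0$, $D_1,\dots,D_N\ge0$ and $\Lambda_1,\dots,\Lambda_N>0$. Put*
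$$\Sigma_j=\sum_{k\le j}D_k,\qquad A_j=\frac1j\sum_{k\le j}\sqrt{D_k}. \tag{3.1}$$
*If $W+\Sigma_j\le j\Lambda_j(D_j+A_j^2)$ for all $j\le N$, then*
$$\sum_{j\le N}\frac1{j\Lambda_j}\le5\ln(1+\Sigma_N/W).$$

*Proof.* Let $c_j=(D_j/(W+\Sigma_j))^{1/2}$. Since $\Sigma_j$ is nondecreasing, the assumption gives
$$\frac1{j\Lambda_j}\le c_j^2+\Big(\frac1j\sum_{k\le j}c_k\Big)^2 .$$
By Hardy's inequality [8, Theorem 326], the last terms add up to at most $4\sum_jc_j^2$. Finally,
$$c_j^2\le\ln(W+\Sigma_j)-\ln(W+\Sigma_{j-1}),$$
where $\Sigma_0=0$, and these differences telescope. ∎

For the rest of this section fix $z\in S$ and $R>0$, and put $g_i=F_i-F_i(z)$. Functions $\varphi_i:H\to[0,\infty)$ are called *energies* if
$$\tfrac\alpha2\|g_i(x)\|^2\le\varphi_i(x)\le\langle g_i(x),x-z\rangle-\tfrac\alpha2\|g_i(x)\|^2,\qquad x\in H. \tag{3.2}$$
A pair $(\kappa,\tau)\in[1,\infty)\times[0,\infty)$ is *admissible* for these energies if, for all $i$ and all $x,u\in B(z,R)$,
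$$\langle g_i(x),x-u\rangle\ge\varphi_i(x)+\tfrac\alpha2\|g_i(x)\|^2-\varphi_i(u)-2\kappa\sqrt{(\varphi_i(x)+\tau)(\varphi_i(u)+\tau)}. \tag{3.3}$$

**Lemma 3.2.** *If $F_i=\nabla f_i$ is potential, then $\varphi_i(x)=f_i(x)-f_i(z)-\langle F_i(z),x-z\rangle$ satisfies (3.2), and it satisfies (3.3) for all $\kappa\ge1$, $\tau\ge0$.*

*Proof.* The convex function $y\mapsto\varphi_i(y)-\langle g_i(x),y\rangle$ is minimal at $x$ and has an $\alpha^{-1}$-Lipschitz gradient. A gradient step of size $\alpha$ from $u$ lowers it by at least $\frac\alpha2\|g_i(u)-g_i(x)\|^2$. Hence
$$\langle g_i(x),x-u\rangle\ge\varphi_i(x)-\varphi_i(u)+\tfrac\alpha2\|g_i(x)-g_i(u)\|^2 .$$
Taking $x=z$, and then $u=z$, gives (3.2). To obtain (3.3), expand the square and use $\alpha\|g_i(x)\|\|g_i(u)\|\le2\sqrt{\varphi_i(x)\varphi_i(u)}$. ∎

**Lemma 3.3.** *Let energies be given, and let $\{x_t\}$ be an exact orbit with $\|x_0-z\|\le R$. There are numbers $w_t\ge0$ such that*
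$$\|x_{t+1}-x_t\|\le3\sqrt{w_t},\qquad\gamma\sum_{t\ge0}w_t\le R^2. \tag{3.4}$$
*Moreover, if $(\kappa,\tau)$ is admissible, $i_s=i_t$ and $x_s,x_{s+1}\in B(y,\rho)$, then*
$$\|x_{t+1}-y\|^2-\|x_t-y\|^2+\gamma w_t\le4w_s+8\kappa\sqrt{(w_t+\alpha\tau)(w_s+\alpha\tau)}+6\rho\sqrt{w_t}. \tag{3.5}$$

*Proof.* The orbit stays in $B(z,R)$ by nonexpansiveness. Put
$$p_t=g_{i_t}(x_t),\qquad v_t=x_t-\lambda_tp_t-x_{t+1},$$
$$\phi_t=\varphi_{i_t}(x_t),\qquad\psi_t=\langle F_{i_t}(z),x_{t+1}-z\rangle,\qquad w_t=\alpha(\phi_t+\psi_t)+\|v_t\|^2 .$$
Here $\psi_t\ge0$, because $z\in S$ and $x_{t+1}\in K_{i_t}$. By (3.2), $\lambda_t\|p_t\|\le\sqrt{8\alpha\phi_t}$. Therefore
$$\lambda_t\|p_t\|+\|v_t\|\le3\sqrt{w_t}, \tag{3.6}$$
which gives the first part of (3.4).

Write $\lambda=\lambda_t$. Expanding the squared distance from $y$ to $x_t-\lambda p_t=x_{t+1}+v_t$ in two ways, we get
$$\|x_t-y\|^2-\|x_{t+1}-y\|^2=2\lambda\langle p_t,x_t-y\rangle-\lambda^2\|p_t\|^2+2\langle v_t,x_{t+1}-y\rangle+\|v_t\|^2. \tag{3.7}$$
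The vector $v_t-\lambda F_{i_t}(z)$ is an outer normal to $K_{i_t}$ at $x_{t+1}$. Thus
$$\langle v_t,x_{t+1}-u\rangle\ge\lambda\langle F_{i_t}(z),x_{t+1}-u\rangle,\qquad u\in K_{i_t}. \tag{3.8}$$
Since $\lambda^2\alpha^{-1}\phi_t+\lambda(\alpha-\lambda)\|p_t\|^2\ge\lambda(\alpha-\lambda/2)\|p_t\|^2\ge0$ and $\lambda(2-\lambda/\alpha)\ge\gamma\alpha$, we also have
$$2\lambda\phi_t+\lambda(\alpha-\lambda)\|p_t\|^2+2\lambda\psi_t+\|v_t\|^2\ge\gamma w_t. \tag{3.9}$$

With $y=u=z$, relations (3.2) and (3.7)–(3.9) give $\|x_t-z\|^2-\|x_{t+1}-z\|^2\ge\gamma w_t$. This completes the proof of (3.4).

Now let $i_s=i_t$. By (3.3) with $u=x_s$ and (3.8) with $u=x_{s+1}$,
$$\langle p_t,x_t-y\rangle\ge\phi_t+\tfrac\alpha2\|p_t\|^2-\phi_s-2\kappa\sqrt{(\phi_t+\tau)(\phi_s+\tau)}-\rho\|p_t\|,$$
$$\langle v_t,x_{t+1}-y\rangle\ge\lambda(\psi_t-\psi_s)-\rho\|v_t\| .$$
Substituting these into (3.7) and using (3.6), (3.9) and $\lambda\le2\alpha$, we obtain (3.5). ∎

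The next estimate is the source of all our upper bounds.

**Proposition 3.4.** *Under the assumptions of Lemma 3.3, let $\epsilon>0$ and $r(x_n)\ge\epsilon R$. Suppose that for each integer $1\le j\le n/l$ the pair $(\kappa_j,\tau_j)$ is admissible and*
$$\alpha l^2j\kappa_j\tau_j\le2^{-10}\epsilon^2R^2. \tag{3.10}$$
*Then*
$$\sum_{1\le j\le n/l}\frac1{j\kappa_j}\le\frac{420\,l}\gamma\ln\big(1+16\epsilon^{-2}\big).$$

*Proof.* We may assume that $N=\lfloor n/l\rfloor\ge1$. Count blocks backwards from $n$:
$$I_j=\{n-jl,\dots,n-(j-1)l-1\},\qquad D_j=\sum_{t\in I_j}w_t,\qquad j\le N.$$
Define $\Sigma_j$ and $A_j$ by (3.1).

Fix $j$ and put $y=x_{n-jl}$. For each $t\in I_1\cup\dots\cup I_j$ choose $s\in I_j$ with $i_s=i_t$. Then $w_s\le D_j$, and by (3.4) we may take $\rho=3\sqrt{lD_j}$ in (3.5). The Cauchy–Schwarz inequality on each block gives
$$\sum_{t\in I_1\cup\dots\cup I_j}\sqrt{w_t}\le j\sqrt l\,A_j .$$
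Hence the right-hand sides of (3.5), which are nonnegative, add up to at most
$$4ljD_j+8\kappa_jj\sqrt l\,\big(A_j+\sqrt{l\alpha\tau_j}\big)\big(\sqrt{D_j}+\sqrt{\alpha\tau_j}\big)+18ljA_j\sqrt{D_j}.$$
The product of the two brackets is at most $A_j^2+D_j+2l\alpha\tau_j$. So the sum is at most
$$B_j:=21\kappa_jlj(D_j+A_j^2)+16\alpha l^2j\kappa_j\tau_j .$$
Summing (3.5) from $t=n-jl$ onwards, we conclude that
$$\gamma\Sigma_j\le B_j,\qquad\|x_t-y\|^2\le B_j\quad(n-jl\le t\le n). \tag{3.11}$$

Every index $i$ equals $i_t$ for some $t\in I_1$. For this $t$,
$$\|x_n-T_{i,\lambda_t}(x_n)\|\le\|x_n-x_{t+1}\|+\|x_t-x_n\|\le4\sqrt{B_j}.$$
Therefore $W_0:=\epsilon^2R^2/16\le B_j$. Together with (3.10) and (3.11), this gives
$$W_0+\gamma\Sigma_j\le2B_j\le42\kappa_jlj(D_j+A_j^2)+W_0/2,$$
and so $W_0+\gamma\Sigma_j\le84\kappa_jlj(D_j+A_j^2)$.

It remains to apply Lemma 3.1 with $W=W_0/\gamma$ and $\Lambda_j=84\kappa_jl/\gamma$, and to use $\gamma\Sigma_N\le R^2$. ∎

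## 4. Exact Iterates

For potential mappings the last iterate has a polynomial rate which does not depend on the space, the family or the particular $l$-control. Put
$$\beta=\frac{\gamma}{840\,l}.$$

**Theorem 4.1.** *Assume that all $F_i$ are potential. Then every exact orbit satisfies*
$$r(x_n)\le5\,d(x_0,S)\,n^{-\beta},\qquad n\ge1 .$$

*Proof.* We may assume that $r(x_n)>0$. Let $z=P_S(x_0)$, $R=\|x_0-z\|$ and $\epsilon=r(x_n)/R$. By (2.2), $\epsilon\le2$, so $1+16\epsilon^{-2}\le20\epsilon^{-2}$.

By Lemma 3.2, Proposition 3.4 applies with $\kappa_j=1$ and $\tau_j=0$. Since $\sum_{1\le j\le n/l}1/j\ge\ln(n/l)$, we get
$$\ln(n/l)\le(2\beta)^{-1}\ln(20\epsilon^{-2}).$$
Thus $\epsilon\le\sqrt{20}\,l^\beta n^{-\beta}$. Finally, $l^\beta\le e^{1/840}$ and $\sqrt{20}\,e^{1/840}<5$. ∎

The factor $5$ does not depend on $l$, so the gaps of the control may grow slowly.

**Corollary 4.2.** *Let all $F_i$ be potential, and let $x_{t+1}=T_{i_t,\lambda_t}(x_t)$ with $\lambda_t\in[a,b]$. Suppose that every index occurs among any $l_n$ consecutive terms of $i_0,\dots,i_{n-1}$, where $l_n/\ln n\to0$. Then $r(x_n)\to0$, and $\{x_n\}$ converges weakly to a point of $S$.*

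*Proof.* The proof of Theorem 4.1 uses only the first $n$ steps. Hence
$$r(x_n)\le5\,d(x_0,S)\,n^{-\gamma/(840l_n)}\to0 .$$
Let a subsequence converge weakly to $x$, and fix $i$. The sequence $\{F_i(x_n)\}$ is bounded and $[a,b]$ is compact. So there is a $\lambda\in[a,b]$ such that $x_n-T_{i,\lambda}(x_n)\to0$ along a further subsequence. The demiclosedness principle [4] gives $T_{i,\lambda}(x)=x$.

Thus all weak cluster points lie in $S$. The distance to each point of $S$ is nonincreasing, and weak convergence follows from Opial's lemma [4]. ∎

## 5. Inexact Iterates with Nonsummable Computational Errors

We now describe a set which attracts all bounded inexact orbits of a potential family.

**Theorem 5.1.** *Assume that all $F_i$ are potential and $0<\delta\le R$. Let $\{x_t\}$ be a $\delta$-orbit with $d(x_t,S)\le R$ for all $t$. Then*
$$r(x_n)\le9R\,(\delta/R)^{\beta/2}\qquad\text{for all }n\ge\sqrt{R/\delta}.$$

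*Proof.* For $1\le N\le n$, let $\{\bar x_t\}$ be the exact orbit which starts at $x_{n-N}$ and follows the same control from that time on. By nonexpansiveness, $\|x_n-\bar x_N\|\le N\delta$. By (2.2),
$$r(x_n)\le r(\bar x_N)+2N\delta. \tag{5.1}$$
Take $N=\lceil\sqrt{R/\delta}\,\rceil\le2\sqrt{R/\delta}$. By Theorem 4.1, the right-hand side is at most $5R(\delta/R)^{\beta/2}+4R(\delta/R)^{1/2}$. ∎

If some $K_i$ has finite diameter $R_0$, then $d(x_t,S)\le R_0+l\delta$ for all $t\ge l$. In that case the boundedness assumption holds automatically after $l$ steps.

## 6. Sharpness of Theorems 4.1 and 5.1

The order $1/l$ of the two exponents cannot be improved, even when all steps are orthogonal projections.

**Theorem 6.1.** *Let $l\ge200$. There is a family of at most $l/2$ closed subspaces $K_i$ of $\ell^2$, with $F_i=0$, for which the following hold.*

1. *For every $n\ge1$, some exact orbit in $B(0,1)$ has $r(x_n)\ge\frac14n^{-200/l}$.*
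2. *For every $\delta\in(0,1]$, some $\delta$-orbit in $B(0,1)$ has $\limsup_nr(x_n)\ge\frac1{26}\delta^{200/l}$.*
3. *Some exact orbit has $\limsup_nn^{200/l}r(x_n)=\infty$.*

The errors will be used only to return to a starting point.

**Lemma 6.2.** *Let $\|e\|=1$ and $\eta>0$, and let $Q_1,Q_2,\dots$ be linear nonexpansive operators with $\|Q_se-e\|\le\eta$. From any $y_0\in B(0,1)$ there starts a sequence in $B(0,1)$ with $\|y_s-Q_sy_{s-1}\|\le2\eta$ for all $s\ge1$ and $y_s=e$ for all large $s$.*

*Proof.* Move from $Q_sy_{s-1}$ towards $e$ by the distance $2\eta$, stopping if $e$ is reached. Then $\|y_s-e\|\le\max\{0,\|y_{s-1}-e\|-\eta\}$. ∎

*Proof of Theorem 6.1.* Let $q=2\lfloor l/8\rfloor$. Then $q$ is even, $4q\le l$ and $q\ge l/5\ge40$. Put $\zeta=\exp(2\pi\mathrm i/q)$ and $\theta_k=\pi2^{-k-1}$ for $k\ge1$.

*The multipliers.* Choose $s_k\in(0,1/2)$ so that $1-s_k+s_k\zeta$ has argument $\theta_k/q$, and put
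$$\mu_k=(1-s_k+s_k\zeta)^q=|\mu_k|\exp(\mathrm i\theta_k).$$
The point of the chord $[1,\zeta]$ with argument $\phi\le\pi/q$ has modulus
$$\frac{\cos(\pi/q)}{\cos(\pi/q-\phi)}\ge\exp(-\phi\tan(\pi/q)).$$
Since $\tan(\pi/q)\le4/q$, it follows that
$$0\le1-|\mu_k|^2\le8\theta_k/q,\qquad|\mu_k-1|\le2\theta_k. \tag{6.1}$$
Also $\theta_1/q\le\tan(\theta_1/q)\le s_1\tan(2\pi/q)\le8s_1/q$. Hence $s_1\ge\pi/32$ and
$$4s_1(1-s_1)\ge1/4. \tag{6.2}$$

*The subspaces.* Let $X$ have the orthonormal basis $e_0,e_1,\dots$, and let $H=X\oplus Y_1\oplus Y_2\oplus\cdots$, where each $Y_k$ is a real plane. Put $X_k=\operatorname{span}\{e_{k-1},e_k\}$ and
$$u_{k,j}=\big(\sqrt{1-s_k},\ \zeta^{-j}\sqrt{s_k}\big)\in\mathbb C^2,\qquad j=0,\dots,q .$$
Identify $X_k\oplus Y_k$ with $\mathbb C^2$ by a real-linear isometry sending $e_k$ to $u_{k,0}$ and $e_{k-1}$ to $\mathrm iu_{k,0}$. The spaces $X_k\oplus Y_k$ with $k$ of a given parity are mutually orthogonal. Our family consists of the subspaces
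$$V_{0,j}=\mathbb Re_0\oplus\bigoplus_{k\text{ even}}\mathbb Cu_{k,j},\qquad V_{1,j}=\bigoplus_{k\text{ odd}}\mathbb Cu_{k,j}.$$
Since $V_{p,0}=V_{p,q}=X$ for $p=0,1$, there are at most $2q-1\le l/2$ of them.

The projection of $cu_{k,j}$ onto $\mathbb Cu_{k,j+1}$ is $c(1-s_k+s_k\zeta)u_{k,j+1}$. Call the successive projections onto $V_{p,1},\dots,V_{p,q}$ a *forward loop*. It acts on $X$ as the operator $U_p$ which multiplies $X_k$ by $\mu_k$ for each $k\equiv p\pmod2$; in addition, $U_0e_0=e_0$. The *backward loop* $V_{p,q-1},\dots,V_{p,0}$ acts as $U_p^*$. The operator $U_p^*U_p$ is diagonal in the basis $\{e_k\}$.

We use two kinds of *sweeps*, each made of four loops:
$$M_0=U_1^*U_1U_0^2,\qquad M_1=U_1^2U_0^*U_0 .$$
In any sequence of sweeps the loops have parities $0,0,1,1,0,0,\dots$. Any $4q$ consecutive steps contain three consecutive full loops, and hence every subspace. So every sequence of sweeps is an $l$-control.

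*The descent.* Let $p\equiv k\pmod2$. Both $X_k$ and $\overline{\operatorname{span}}\{e_j:j>k\}$ are invariant under $M_p$. By (6.1), the restriction of $M_p$ to $X_k$ differs in norm from multiplication by $\exp(2\mathrm i\theta_k)$ by at most
$$8\theta_k/q+16\theta_k/q=24\theta_k/q .$$
Since $2^{k-1}\theta_k=\pi/4$, the restriction of $M_p^{2^{k-1}}$ differs from multiplication by $\mathrm i$ by at most $6\pi/q<19/q$. Recall that $\mathrm ie_k=e_{k-1}$ in $X_k$.

Consequently, suppose that $x\in\overline{\operatorname{span}}\{e_j:j\ge k\}$ has $e_k$-coordinate $c\ge0$. Then $M_p^{2^{k-1}}x$ lies in $\overline{\operatorname{span}}\{e_j:j\ge k-1\}$ and has $e_{k-1}$-coordinate at least $(1-19/q)c$.

The *descent from level $J$* performs these $2^{k-1}$ sweeps for $k=J,J-1,\dots,1$. It takes $4q(2^J-1)$ steps. Denote its operator on $X$ by $E_J$. As $1-t\ge4^{-t}$ on $[0,1/2]$,
$$\langle E_Je_J,e_0\rangle\ge(1-19/q)^J\ge2^{-190J/l}.$$
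The distance from a unit vector of $X_1$ to $\mathbb Cu_{1,q/2}$ is $\sqrt{1-(1-2s_1)^2}$, which is at least $1/2$ by (6.2). With $Q=I-P_{V_{1,q/2}}$ we obtain
$$r(E_Je_J)\ge\|QE_Je_J\|\ge\tfrac12\,2^{-190J/l}. \tag{6.3}$$

*Assertion 1.* Choose $J$ with $n<2^J\le2n$. Run the descent from $e_J$, keep only its last $n$ steps, and continue with arbitrary sweeps. The assertion follows from (6.3).

*Assertion 2.* By (6.1), every loop moves $e_J$ by at most $\pi2^{-J}$. Choose $J$ with $2\pi/\delta\le2^J<13/\delta$. Start at $e_J$ and descend without errors.

Then continue with sweeps, making an error of size at most $\delta$ at the last step of each loop. By Lemma 6.2, applied in $X$ with $\eta=\delta/2$, we can return to $e_J$ at the end of a sweep. Repeat this indefinitely. By (6.3), the residual after each descent is at least $\frac12(\delta/13)^{200/l}\ge\frac1{26}\delta^{200/l}$.

*Assertion 3.* Concatenate descents from levels $J_1<J_2<\cdots$. Put $\Pi_j=E_{J_j}\cdots E_{J_1}$ and $\Pi_0=I$. For fixed $j$, the operator $\Pi_{j-1}$ is a finite product of loops, so $\|\Pi_{j-1}e_J-e_J\|=O(2^{-J})$. Since $190/l<1$, by (6.3) we can choose the levels inductively so that
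$$\|Q\Pi_j\|\ge\tfrac14\,2^{-190J_j/l}.$$
The operator $\Pi_j$ takes $n_j\ge2^{J_j}$ steps. Hence $n_j^{200/l}\|Q\Pi_j\|\to\infty$, and the uniform boundedness principle supplies the starting point. ∎

If each $V_{p,j}$, $1\le j\le q$, is listed twice, then every sweep is a permutation of this list. So the loss of the exponent $1/2$ is caused by reordering alone.

## 7. An Extension of Theorems 4.1 and 5.1

We finally determine, for affine mappings, how far the potential assumption can be relaxed.

Let $h:[0,\infty)\to[0,\infty)$ be convex and vanish exactly at $0$. Then $h$ is continuous, and both $h(\theta)$ and $h(\theta)/\theta$ are nondecreasing. A mapping $F(x)=Lx+c$, with $L$ bounded and linear, is *of type $h$* if
$$h\big(|\langle L\xi,\eta\rangle-\langle L\eta,\xi\rangle|\big)\le\langle L\xi,\xi\rangle+\langle L\eta,\eta\rangle\quad\text{whenever }\|\xi\|^2+\|\eta\|^2=1. \tag{7.1}$$
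This means that the numerical range of the complexification of $L$ lies in $\{w:\operatorname{Re}w\ge h(|\operatorname{Im}w|)\}$.

**Theorem 7.1.**

1. *Let $\int_0^1h(\theta)\theta^{-2}d\theta=\infty$. For each $\epsilon>0$ there is an integer $n_0$, depending only on $\epsilon,h,l,\alpha,a,b$, with the following property. If each mapping of a family is potential or of type $h$, $R>0$, $\delta\ge0$, and $\{x_t\}$ is a $\delta$-orbit with $d(x_t,S)\le R$ for all $t$, then*
$$r(x_n)\le\epsilon R+2n_0\delta,\qquad n\ge n_0 .$$
2. *Let $\int_0^1h(\theta)\theta^{-2}d\theta<\infty$, $a<b$ and $l\ge2$. There are $\epsilon_*>0$ and a family of two linear mappings of type $h$, with $K_1=K_2=H=\ell^2$ and $S=\{0\}$, with the following properties. For every $n$, some exact orbit in $B(0,1)$ has $r(x_n)\ge\epsilon_*$. For every $\delta>0$, some $\delta$-orbit in $B(0,1)$, whose errors tend to zero, has $r(x_n)\ge\epsilon_*$ infinitely often. In these orbits the two mappings alternate.*

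Assertion 2 applies, for example, to $h(\theta)=\theta^2$. Hence (2.1) alone does not make bounded inexact orbits settle among the approximate solutions, however small the errors are.

*Proof.* *Assertion 1.* By (5.1), it suffices to find $n_0$ such that $r(x_{n_0})<\epsilon R$ for all exact orbits with $\|x_0-z\|\le R$, $z\in S$.

For potential mappings take the energies of Lemma 3.2. For a mapping of type $h$ with linear part $L$, put $\varphi(x)=\frac12\langle L(x-z),x-z\rangle$. Then (3.2) follows from (2.1).

Fix $\theta>0$ and let $\sigma(\xi)=\langle L\xi,\xi\rangle+h(\theta)\|\xi\|^2$. Every $t\ge0$ satisfies $t\le\frac\theta{h(\theta)}(h(t)+h(\theta))$. So (7.1) and homogeneity give
$$|\langle L\xi,\eta\rangle-\langle L\eta,\xi\rangle|\le\frac\theta{h(\theta)}\big(\sigma(\xi)+\sigma(\eta)\big),\qquad\xi,\eta\in H .$$
Replacing $(\xi,\eta)$ by $(s\xi,\eta/s)$ and minimizing over $s>0$, we may replace the last bracket by $2\sqrt{\sigma(\xi)\sigma(\eta)}$. By the Cauchy–Schwarz inequality, the same quantity bounds $|\langle L\xi,\eta\rangle+\langle L\eta,\xi\rangle|$. Hence
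$$\langle L\xi,\eta\rangle\le\big(1+\theta/h(\theta)\big)\sqrt{\sigma(\xi)\sigma(\eta)} .$$
Taking $\xi=x-z$ and $\eta=u-z$, we see that (3.3) holds with
$$\kappa=1+\theta/h(\theta),\qquad\tau=h(\theta)R^2/2 .$$

Let $C_0=1+h(1)$, so that $\theta+h(\theta)\le C_0\theta$ for $\theta\le1$. Choose $c\in(0,1]$ with $\alpha l^2C_0c\le2^{-9}\epsilon^2$, and let $(\kappa_j,\tau_j)$ correspond to $\theta=c/j$. Then (3.10) holds, and $1/(j\kappa_j)\ge h(c/j)/(C_0c)$. Moreover,
$$\sum_{j\ge1}h(c/j)\ge c\int_0^ch(\theta)\theta^{-2}d\theta=\infty .$$
Proposition 3.4 therefore excludes $r(x_n)\ge\epsilon R$ for all $n$ beyond a bound which depends only on the stated parameters.

*Assertion 2.* Let $e_0,e_1,\dots$ be the standard basis of $\ell^2$, and let $C=2/a+2/(b-a)$. For a large integer $k_0$, to be chosen below, put
$$\theta_k=\pi2^{-k-k_0},\qquad d_k=h(C\theta_k)+4\alpha C^2\theta_k^2,\qquad k\ge-1 .$$
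Since $h(u)/u\le2\int_u^{2u}h(\theta)\theta^{-2}d\theta$, the convergence of the integral implies that
$$\sum_{k\ge-1}d_k/\theta_k\to0\quad\text{as }k_0\to\infty. \tag{7.2}$$
We take $k_0$ large enough that $d_0\le1/(4\alpha)$.

For $k\ge1$ let $Z_ke_k=e_{k-1}$, $Z_ke_{k-1}=-e_k$, and $Z_ke_j=0$ for all other $j$. Let $\Delta e_k=d_ke_k$ for $k\ge0$, and define
$$\Omega_p=\sum_{k\equiv p\ (\mathrm{mod}\ 2)}\theta_kZ_k,\qquad G_1=\frac{\Omega_0-\Omega_1}{b-a},\qquad G_2=-\frac{\Omega_0}a-G_1,\qquad F_i=G_i+\Delta .$$
Each $G_i$ is skew and has the form $\sum_kc_k\theta_kZ_k$ with $|c_k|\le C/2$. As $\theta_k$ decreases,
$$\|G_i\xi\|^2\le C^2\sum_{k\ge0}\theta_k^2\xi_k^2,\qquad2|\langle G_i\xi,\eta\rangle|\le C\sum_{k\ge0}\theta_k(\xi_k^2+\eta_k^2).$$
The second estimate and Jensen's inequality give (7.1). The first gives
$$\alpha\|F_i\xi\|^2\le2\alpha\|G_i\xi\|^2+2\alpha\|\Delta\xi\|^2\le\langle\Delta\xi,\xi\rangle=\langle F_i\xi,\xi\rangle. \tag{7.3}$$
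So (2.1) holds, and $S=\{0\}$ because every $d_k$ is positive.

Consider the double steps
$$M_0=(I-aF_2)(I-aF_1),\qquad M_1=(I-aF_2)(I-bF_1).$$
With $\lambda=a$ for $p=0$ and $\lambda=b$ for $p=1$, we have
$$M_p=I+\Omega_p-(a+\lambda)\Delta+a\lambda F_2F_1 .$$
Let $k\equiv p\pmod2$, and let $\xi$ be a unit vector in $\operatorname{span}\{e_{k-1},e_k\}$. Then $\Omega_p\xi=\theta_kZ_k\xi$. The vector $F_1\xi$ is supported on indices at least $k-2$, so (7.3) gives $\|F_2F_1\xi\|\le d_{k-2}/\alpha$. Therefore
$$\|M_p\xi-\exp(\theta_kZ_k)\xi\|\le\tfrac12\theta_k^2+2bd_{k-1}+b^2\alpha^{-1}d_{k-2}\le C'd_{k-2}, \tag{7.4}$$
where $C'$ depends only on $\alpha,a,b$.

Start at $e_J$. For $k=J,\dots,1$, apply $M_p$ with $p\equiv k\pmod 2$ exactly $\pi/(2\theta_k)=2^{k+k_0-1}$ times. The corresponding exact rotations carry $e_k$ to $e_{k-1}$. Since $M_p$ is nonexpansive, the deviations (7.4) at most add up. So the endpoint $y$ of this descent satisfies
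$$\|y-e_0\|\le2\pi C'\sum_{k\ge-1}d_k/\theta_k .$$
By (7.2) we can fix $k_0$ so that this bound is at most $1/2$. Since $\|y\|\le1$,
$$r(y)\ge a\|F_1y\|\ge a\langle\Delta y,y\rangle\ge ad_0/4=:\epsilon_* .$$
The number $\epsilon_*$ does not depend on $J$. The last $n$ steps of a sufficiently long descent give the required exact orbit.

Finally, by (7.3), each step moves $e_J$ by at most $\eta_J=b\sqrt{d_J/\alpha}$, and $\eta_J\to0$. By Lemma 6.2 we can pass from any point of $B(0,1)$ to $e_J$ in an even number of alternating steps, with errors at most $2\eta_J$. Choose $J_0$ with $2\eta_{J_0}\le\delta$. For $J=J_0,J_0+1,\dots$ in turn, pass to $e_J$ in this way and then descend without errors. This gives the required $\delta$-orbit. ∎

In this example $F_2$ enters only through the averaged operator $I-aF_2$. The instability thus occurs already for one variational inequality and one fixed point problem, which is the problem considered in [16].
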